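# Rounds versus Approximation for Distributed Edge Partitioning in Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the *Edge Partitioning Problem* can be approximated in a given number of communication rounds. Each user requests two of $n$ topics, a channel serves at most $k$ users, and the total number of topics on all channels is to be minimized. Gandhi, Khuller, Srinivasan and Wang gave a distributed $O(n^{1/3})$-approximation algorithm that runs in polylogarithmic time. We prove that in their strong model, where channels give no feedback, every $T$-round algorithm has ratio $\Omega(n^{1/(T+2)}/\log n)$ for $T\ge1$. The bound is unconditional. Up to polylogarithmic factors, it also holds when overloaded channels refuse their applicants and users may retry polylogarithmically often. With unbounded messages and local computation, we show that ratio $\rho$ takes $\Theta(\log n/\log\rho)$ rounds for $8\le\rho\le n^{1/4}$. For one round in the strong model, the best ratio is $\Theta(n^{1/3})$ if a small probability of failure is allowed, and $\Theta(n^{1/2})$ if it is not. The strong-model lower bound for $T$ rounds also applies to the *Channel Allocation Problem*.

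## 1 Introduction

This paper proves lower bounds for two packing problems in which the objects overlap, when the packing must be chosen from local information. The bounds need no complexity assumption and allow the processors unlimited computation.

Both problems come from broadcast systems. A user wants a few topics and listens to one channel, which must carry all of them. Bandwidth is saved when users with similar interests choose the same channel. In a distributed system, such users have to agree on the name of a channel, while keeping unrelated users off it. We show that this agreement takes many rounds, even on instances whose optimal solution is obvious to a central planner.

**Problems and Results.** When every request has two topics, the input is a simple graph with $n$ vertices (topics) and $m$ edges (users). A solution assigns each edge to a channel. The *load* of a channel is the number of vertices incident to its edges. In Edge Partitioning (EP), any number of channels may be used, each takes at most $k$ edges, and the cost is the total load. In Channel Allocation (CHA), the number of channels is given, there are no capacities, and the cost is the maximum load.

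Gandhi, Khuller, Srinivasan and Wang [7] proposed two distributed models for EP, both with a processor at each vertex. In the *strong* model, sending more than $k$ edges to a channel is a failure. In the *weak* model, the channel refuses the edges and they may try again. For both models they obtained an $O(n^{1/3})$-approximation in polylogarithmic time. They also remarked that some probability of failure appears unavoidable in the strong model.

Our main result is that $T\ge 1$ rounds force a ratio of $\Omega(\theta/\ln(2\theta))$, where

$$\theta=n^{1/(T+2)}\ \text{ in the strong model},\qquad \theta=\Big(\frac{n}{R\ln n}\Big)^{1/(T+2)}\ \text{ in the weak model with $R$ attempts}.$$

For the weak model we assume polynomially many channel names. The strong-model bound holds for CHA as well (Theorem 2.6).

In the other direction, $3r+2$ rounds give an EP solution of expected ratio at most $2n^{1/(r+1)}$ and never fail (Theorem 3.2). This algorithm uses large messages and solves subproblems exactly, as the model permits. Together the two results determine the number of rounds up to a constant factor. For example, a constant ratio takes $\Theta(\log n)$ rounds, and ratio $\log n$ takes $\Theta(\log n/\log\log n)$ rounds.

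For one round in the strong model we determine the ratio itself. The best ratio is $\Theta(n^{1/3})$, so the guarantee of [7] is exactly what one round can deliver (Theorem 4.2). For algorithms that never fail it is $\Theta(n^{1/2})$ (Theorem 4.5). Thus the remark of [7] on failure is correct for one round. It is no longer correct for eight rounds, by the case $r=2$ above.

**Related Work.** EP was introduced by Goldschmidt *et al.* [10], who gave an $O(\sqrt k)$-approximation. Earlier negative results concern sequential algorithms and rest on complexity assumptions: see [7] for CHA, Bhangale *et al.* [2] for CHA with two channels, and Amini *et al.* [1] for the closely related traffic grooming problem. We know of no earlier lower bound for EP or CHA in the models of [7].

Trade-offs between rounds and approximation are known for other problems, notably covering and packing [12] and independent sets [3]. Such lower bounds usually exhibit different situations that look alike locally, often because the neighborhoods are trees. To reach our exponent with tree-like neighborhoods, one would want graphs of degree $d$ and girth more than $2T$ on $O(d^T)$ vertices. Their existence is Erdős's girth conjecture. Moreover, in the weak model the replies of the channels depend on the whole graph, so equal neighborhoods need not lead to equal behavior. Our proof needs no girth, and it lets the processors know the graph up to the names of the vertices.

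We borrow several ideas. The sparsity of small, locally defined sets is studied by Rahman [14]. Relative entropy is used to control the effect of conditioning as in Raz [15] and Gavinsky *et al.* [8]. Solving the pieces of a decomposition exactly is a standard method [9, 12]. The clustering in our upper bound is that of Forster *et al.* [6], which builds on [5, 13]. Our one-round algorithm combines the vertex splitting of [7] with grid hashing, as used for instance in [11].

The proofs are collected in the Appendix.

## 2 The Lower Bound

We fix the model in Section 2.1, describe the instances in Section 2.2, and analyze them in Section 2.3.

### 2.1 Distributed model

The topics are named $1,\dots,n$, and some may be unrequested. A vertex initially knows its name, its degree, and $n$, $m$ and $k$. (For CHA, the number of channels replaces $k$.) Its edges are attached to numbered *ports*. In one round it sends an arbitrary message through each port. Our lower bounds allow both private and shared randomness, while our algorithms use only private randomness.

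In the **strong model**, each vertex names a channel for each of its ports after $T$ rounds. The run *succeeds* if the two ends of every edge name the same channel and the resulting solution is feasible.

For the **weak model** we make the description in [7] precise as follows. There are $n^\gamma$ channel names, for a constant $\gamma\ge3$. The $T$ rounds are interleaved with $R\ge1$ *attempts* according to any fixed schedule. In an attempt, each unassigned edge may apply to one channel. Its two ends must agree on whether and where it applies, or the run fails. If the applicants to a channel and the edges it already holds number more than $k$, the channel refuses all the applicants and informs their ends. Otherwise it accepts them. The run succeeds if every edge is eventually accepted.

An algorithm *has ratio* $\rho$ if, on every instance, with probability at least $1/2$ it succeeds with cost at most $\rho\cdot\mathrm{OPT}$. It is *failure-free* if it succeeds with probability 1 on every instance.

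### 2.2 Construction

The instance consists of disjoint copies of one graph $H$, each of which fits on a single channel. Fix integers $T\ge1$, $d\ge2$ and $\lambda\ge1$. The parameter $\lambda$ is needed only for the weak model. Put

$$s=2\lambda d^{T-1},\qquad L=ds,\qquad N=d^2 .$$

Let $a=1$ if $T=\lambda=1$, and let $a=\lceil\log_2d\rceil+4$ otherwise. We write $e(U)$ for the number of edges inside a vertex set $U$.

**Lemma 2.1** *There is a bipartite graph $H$ with $L$ vertices on each side, maximum degree at most $d$, and $h\ge dL/16$ edges, in which every vertex set $U$ satisfies*

$$e(U)\le a|U|\,(1+|U|/s). \tag{1}$$

Let $V$ be the vertex set of $H$, and let $B_j(v)$ be the ball of radius $j$ around $v$. Since $|B_j(v)|\le2d^j$,

$$|B_{T-1}(v)|\le s,\qquad |B_T(v)|\le L/\lambda. \tag{2}$$

As $H$ is bipartite, no vertex is at the same finite distance from both ends of an edge $e=uv$. Hence the set of vertices seen by both ends is

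$$I_e:=B_T(u)\cap B_T(v)=B_{T-1}(u)\cup B_{T-1}(v). \tag{3}$$

Let $n\ge2LN=4\lambda d^{T+2}$. Identify $V\times[N]$ with a fixed set of topics, and leave the other topics unrequested. Choose independent uniform permutations $\pi_v$ of $[N]$, for $v\in V$. For every $i\in[N]$ and every edge $uv$ of $H$, join $(u,\pi_u(i))$ to $(v,\pi_v(i))$. All copies use the same port numbering of $H$. Call the resulting graph $G_\pi$, and call $z^i=(\pi_v(i))_{v\in V}$ the *labels* of copy $i$.

For EP we set $k=h$, and for CHA we provide $N$ channels. One channel per copy gives EP cost at most $2LN$ and CHA cost at most $2L$.

### 2.3 Analysis

We first study one copy whose labels are drawn from the uniform distribution $\mu$ on $[N]^V$. The idea is as follows. A channel can afford only $O(s)$ vertices in an average copy. Since one label affects few vertices, the channel cannot concentrate its vertices in a few lucky copies. By (1), sets of $O(s)$ vertices contain few edges, so the channel saves little.

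The concentration step uses a standard variance bound.

**Lemma 2.2** *Let $Y$ be a sum of $0/1$-valued functions of independent random variables. If each variable affects at most $t$ of the functions, then $\mathrm{Var}[Y]\le t\,\mathbf E[Y]$.*

In the next lemma, $c_e$ is the channel of edge $e$ and $S_v$ is the set of channels carrying $v$.

**Lemma 2.3** *Let $z\sim\mu$. For each edge $e$ of $H$, let $c_e$ be a channel determined by the labels in $I_e$. For each vertex $v$, let $S_v$ be a finite set of channels determined by $z$. Call $e=uv$ served if $c_e\in S_u\cap S_v$. Suppose that*

*(i) $\sum_v\Pr[c\in S_v]\le4s$ for every channel $c$, and*

*(ii) the expected number of served edges is at least $h/2$.*

*Then $\sum_v\mathbf E|S_v|>h/(12000a)$.*

To handle the weak model we need cheap solutions to be exponentially unlikely. We therefore condition on obtaining one, and bound how much this changes a typical copy. Below, $\mathrm{KL}$ denotes relative entropy with natural logarithms.

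**Lemma 2.4** *Let $\mathcal E$ be an event of positive probability that is determined by $\pi$. Let $\nu$ be the distribution of $z^i$ when $\pi$ is conditioned on $\mathcal E$ and $i$ is uniform in $[N]$. Then $\mathrm{KL}(\nu\|\mu)\le\frac2N\ln\frac1{\Pr[\mathcal E]}$.*

Let $\epsilon=2^{-15}$. Call an output on $G_\pi$ *cheap* if the ends of every edge agree, every channel has load at most $2h$, and the total load is at most $\epsilon Nh/a$.

**Lemma 2.5** *A deterministic $T$-round algorithm without attempts produces a cheap output on $G_\pi$ with probability at most $e^{-\epsilon\lambda N}$.*

In one attempt at most $m/k=N$ channels refuse. Once the refusing channels are known, a weak-model algorithm can be run without attempts. A union bound over the possible lists of refusals then gives the main theorem.

**Theorem 2.6** *There are constants $c_0,\theta_0>0$, depending only on $\gamma$, with the following property. Let $T\ge1$. Let $\theta=n^{1/(T+2)}$ in the strong model, and $\theta=(n/(R\ln n))^{1/(T+2)}$ in the weak model with $R$ attempts. If $\theta\ge\theta_0$, then every randomized $T$-round algorithm for EP has an instance with $n$ topics on which*

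$$\Pr\Big[\text{the run succeeds with cost at most }\frac{c_0\,\theta}{\ln\theta}\cdot\mathrm{OPT}\Big]\le e^{-c_0\theta^2}<\frac12 .$$

*For $T=1$ in the strong model, the factor $\ln\theta$ can be omitted. The strong-model statements also hold for CHA, even if all processors are told the optimal load.*

## 3 An Algorithm for Any Number of Rounds

We now show that the number of rounds in Theorem 2.6 is correct for EP up to a constant factor.

### 3.1 Algorithm

The parameters are an integer $r\ge0$ and a number $p\in(0,1)$. The value of $m$ is not needed.

1. Each vertex $x$ independently draws $\ell_x\in\{0,\dots,r\}$ with $\Pr[\ell_x\ge j]=p^j$ for $0\le j\le r$.
2. For $x$ in the component of $v$, let $K_v(x)=\ell_x-\mathrm{dist}(x,v)-x/(n+1)$, and let $K_v=\max_xK_v(x)$. The unique maximizer is the *center* of $v$.
3. Each edge is *owned* by the end with the larger value $K_v$, with ties broken by name. Let $E_x$ be the set of edges whose owner has center $x$.
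4. Each $x$ collects $E_x$, computes an optimal partition of it on private channels $(x,1),(x,2),\dots$, and sends the result to the ends of these edges.

### 3.2 Analysis

Let $M_v$ be the number of sets $E_x$ that contain an edge at $v$. The following estimate is essentially that of [6, Lemma 9]; we include a short proof.

**Lemma 3.1** *For every vertex $v$, $\mathbf E[M_v]\le1/p+np^r$.*

**Theorem 3.2** *With unbounded messages and local computation, there is a failure-free algorithm for EP in the strong model that takes $3r+2$ rounds and has expected cost at most $2n^{1/(r+1)}\cdot\mathrm{OPT}$. If every connected component is promised to have at most $k$ edges, then $r+1$ rounds suffice.*

**Corollary 3.3** *Let $n$ be large and $8\le\rho\le n^{1/4}$. With unbounded messages and local computation, the least number $T$ of rounds in which EP can be solved with ratio $\rho$ in the strong model satisfies*

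$$\frac{\ln n}{\ln(C\rho\ln\rho)}-2\ \le\ T\ \le\ \frac{3\ln n}{\ln(\rho/4)}+2$$

*for a constant $C$. Moreover $T=\Theta(\log n/\log\rho)$, both in the strong model and in the weak model with polylogarithmically many attempts.*

The graphs $G_\pi$ satisfy the promise in Theorem 3.2. Under that promise, the best exponent of $n$ for a fixed number $T$ of rounds therefore lies between $1/(T+2)$ and $1/T$. For general graphs we leave open the leading constant in Corollary 3.3, which our bounds place between 1 and 3 when $\rho$ is large.

## 4 One-Round Algorithms

This section concerns EP in the strong model. Both algorithms below use messages of $O(\log n)$ bits and polynomial-time computation.

Let $n'$ be the number of non-isolated vertices. A channel with $j\le k$ edges has load at least $\sqrt j\ge j/\sqrt k$. Hence, as in [7],

$$\mathrm{OPT}\ge\max\{n',\,m/\sqrt k\}. \tag{4}$$

In particular, giving each edge $uv$ its own channel $\{u,v\}$ has ratio at most $2\sqrt k$.

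### 4.1 A randomized algorithm

If $m\le k$, use a single channel. Otherwise, if $k<n^{2/3}$, give each edge its own channel. In the remaining case put

$$q=\big\lceil4\sqrt{m/k}\,\big\rceil,\qquad b=\big\lceil\max\{\sqrt k,\ m/n\}\big\rceil .$$

Each vertex $v$ divides its ports into $\lceil\deg(v)/b\rceil$ groups of size at most $b$. Each group draws a *row* and a *column* from $[q]$, all uniformly and independently. An edge $uv$ with $u<v$ goes to channel $(i,j)$, where $i$ is the row of its group at $u$ and $j$ is the column of its group at $v$. This takes one round.

**Lemma 4.1** *The algorithm has cost at most $30n^{1/3}\cdot\mathrm{OPT}$ and succeeds with probability $1-n^{-\omega(1)}$.*

Together with the case $T=1$ of Theorem 2.6, this gives the following.

**Theorem 4.2** *The best ratio of a one-round algorithm for EP in the strong model is $\Theta(n^{1/3})$.*

### 4.2 Algorithms that never fail

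A failure-free algorithm must respect the capacities however the ports are wired together. We show that this severely restricts each channel.

Let $d\ge2$, $k=d^2$ and $M=4d^2$, and fix disjoint sets $X,Y$ of $M$ topics each. Let $\mathcal G$ be the set of port-numbered $d$-regular bipartite graphs on $(X,Y)$, with all other topics unrequested. Every member has $m=Md$ edges. A *link* $(u,i,v,j)$ is a possible edge from port $i\in[d]$ of $u\in X$ to port $j\in[d]$ of $v\in Y$. Two links *conflict* if they share a port or join the same two vertices.

**Lemma 4.3** *Every set of at most $k+1$ pairwise non-conflicting links occurs in some graph of $\mathcal G$.*

**Lemma 4.4** *Suppose that a deterministic one-round algorithm succeeds on all of $\mathcal G$. Then the channel of an edge depends only on its link. Moreover, each link can be charged to one of its ends so that, for every channel $c$ and vertex $v$, at most $3d^3$ links with channel $c$ are charged to $v$.*

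**Theorem 4.5** *The best ratio of a failure-free one-round algorithm for EP in the strong model is $\Theta(n^{1/2})$. It is attained by a deterministic algorithm.*

## References

[1] O. Amini, S. Pérennes and I. Sau. Hardness and approximation of traffic grooming. *Theoretical Computer Science*, 410, 2009.

[2] A. Bhangale, R. Gandhi, M. Hajiaghayi, R. Khandekar and G. Kortsarz. Bi-covering: covering edges with two small subsets of vertices. *SIAM Journal on Discrete Mathematics*, 31, 2017.

[3] M. Bodlaender, M. Halldórsson, C. Konrad and F. Kuhn. Brief announcement: Local independent set approximation. *Proc. PODC*, 2016.

[4] E. Carlen, E. H. Lieb and M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13, 2006. arXiv:math/0508096.

[5] M. Elkin and O. Neiman. Efficient algorithms for constructing very sparse spanners and emulators. *ACM Transactions on Algorithms*, 15, 2019.

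[6] S. Forster, M. Grösbacher and T. de Vos. An improved random shift algorithm for spanners and low diameter decompositions. *Proc. OPODIS*, 2021. arXiv:2111.08975.

[7] R. Gandhi, S. Khuller, A. Srinivasan and N. Wang. Approximation algorithms for channel allocation problems in broadcast networks. *Proc. APPROX*, 2003.

[8] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47, 2015.

[9] M. Ghaffari, F. Kuhn and Y. Maus. On the complexity of local distributed graph problems. *Proc. STOC*, 2017.

[10] O. Goldschmidt, D. Hochbaum, A. Levin and E. Olinick. The SONET edge-partition problem. *Networks*, 41:13–23, 2003.

[11] N. Jain, G. Liao and T. Willke. GraphBuilder: scalable graph ETL framework. *Proc. GRADES*, 2013.

[12] F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: lower and upper bounds. *Journal of the ACM*, 63, 2016.

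[13] G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *Proc. SPAA*, 2013.

[14] M. Rahman. Factor of IID percolation on trees. *SIAM Journal on Discrete Mathematics*, 30, 2016.

[15] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.

## 5 Appendix

### Proof of Lemma 2.1

Include each of the $L^2$ possible edges independently with probability $1/(4s)$, so that the expected degree is $d/4$. Then delete every edge that has an end of degree more than $d$.

Given that an edge is included, each of its ends has $d$ or more other edges with probability at most $1/4$, by Markov's inequality. So the expected number of surviving edges is at least $L^2/(8s)=dL/8$. This number never exceeds $dL$. It is therefore at least $dL/16$ with probability at least $1/16$.

If $T=\lambda=1$, then $s=2$, and (1) follows from $e(U)\le|U|^2/4$. Otherwise, consider a set of $u\ge1$ vertices and put $j=\lceil au(1+u/s)\rceil$. The set contains at most $u^2/4$ possible edges. The probability that at least $j$ of them are included is at most

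$$\Big(\frac{eu^2}{16sj}\Big)^j\le\Big(\frac{u}{4(u+s)}\Big)^{au}\le\Big(\frac{u}{4^as}\Big)^u .$$

There are at most $(2eds/u)^u$ sets of size $u$, and $2ed/4^a<1/50$. So (1) fails with probability at most $\sum_{u\ge1}50^{-u}<1/16$. Some outcome thus has all the required properties. ∎

### Proof of Lemma 2.2

Write $Y=\sum_jg_j$ and reveal the variables one at a time. Let $\Delta_xg$ be the change in the conditional expectation of $g$ when variable $x$ is revealed. By independence, $\Delta_xg_j=0$ unless $x$ affects $g_j$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give

$$\mathrm{Var}[Y]=\sum_x\mathbf E\Big[\Big(\sum_j\Delta_xg_j\Big)^2\Big]\le t\sum_j\sum_x\mathbf E[(\Delta_xg_j)^2]=t\sum_j\mathrm{Var}[g_j]\le t\,\mathbf E[Y].\qquad ∎$$

### Proof of Lemma 2.3

Let $\Phi=\sum_v\mathbf E|S_v|$. For each vertex we select some influential labels and list the channels that these labels make likely. We then count separately the served edges that follow the lists and those that do not.

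*Influential labels.* Let $W_v$ be the set of all $x\in V$ such that either $v\in B_{T-1}(x)$, or $v$ has more than $6a$ neighbors in $B_{T-1}(x)$. These sets have two properties.

(A) If $x\notin W_v$, then $x\in I_e$ for at most $6a$ edges $e$ at $v$. Indeed, by (3), such an $x$ lies in $I_{uv}$ only if $u\in B_{T-1}(x)$.

(B) Each $x$ lies in at most $2s$ of the sets $W_v$. To see this, let $B=B_{T-1}(x)$, so that $|B|\le s$ by (2). Suppose that $s$ vertices outside $B$ each had more than $6a$ neighbors in $B$. Together with $B$ they would form a set of at most $2s$ vertices with more than $6as$ edges, contradicting (1).

Let $\mathcal F_v$ denote the labels in $W_v$, and define

$$q_{v,c}=\Pr[c\in S_v\mid\mathcal F_v],\qquad A_v=\{c:\ q_{v,c}\ge1/32\}.$$

*Edges that do not follow the lists.* Let $Y_{v,c}$ be the number of edges $e$ at $v$ with $c_e=c$, and let $y_{v,c}=\mathbf E[Y_{v,c}\mid\mathcal F_v]$. By (A) and Lemma 2.2, $\mathrm{Var}[Y_{v,c}\mid\mathcal F_v]\le6a\,y_{v,c}$.

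Fix $\mathcal F_v$ and a channel $c\notin A_v$. Bounding the covariance by Cauchy–Schwarz, and then using the inequality of arithmetic and geometric means, we get

$$\mathbf E\big[Y_{v,c}\,\mathbf 1[c\in S_v]\ \big|\ \mathcal F_v\big]\le y_{v,c}\,q_{v,c}+\sqrt{6a\,y_{v,c}\,q_{v,c}}\le\frac{y_{v,c}}{32}+\frac{y_{v,c}}{32}+48a\,q_{v,c}.$$

Now $\sum_cy_{v,c}=\deg(v)$ and $\mathbf E\sum_cq_{v,c}=\mathbf E|S_v|$. Sum over $c\notin A_v$ and over $v$, and take expectations. The expected number of served edges $uv$ with $c_{uv}\notin A_u\cap A_v$ is then at most

$$h/8+48a\Phi. \tag{5}$$

*Edges that follow the lists.* Let $V_c=\{v:c\in A_v\}$ and $\sigma_c=\mathbf E|V_c|$. Markov's inequality gives $\Pr[c\in A_v]\le32\Pr[c\in S_v]$. Hence $\sum_c\sigma_c\le32\Phi$, and $\sigma_c\le128s$ by (i).

Whether $v\in V_c$ depends only on $\mathcal F_v$. By (B) and Lemma 2.2,

$$\mathbf E[|V_c|^2]\le\sigma_c^2+2s\sigma_c\le130s\sigma_c .$$

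An edge $uv$ with $c_{uv}=c\in A_u\cap A_v$ lies inside $V_c$. By (1), the expected number of such edges, over all $c$, is at most

$$\sum_c\mathbf E[e(V_c)]\le a\sum_c(\sigma_c+130\sigma_c)\le4192a\Phi. \tag{6}$$

Adding (5) and (6) and using (ii), we obtain $3h/8\le4240a\Phi$. Thus $\Phi>h/(12000a)$. ∎

### Proof of Lemma 2.4

We use the inequality of Carlen, Lieb and Loss [4, Theorem 1.1 and (1.4)]. It states that for a uniform permutation $\sigma$ of $[N]$ and nonnegative functions $g_1,\dots,g_N$ on $[N]$,

$$\mathbf E\prod_{i=1}^Ng_i(\sigma(i))\le\prod_{i=1}^N\Big(\frac1N\sum_{\alpha=1}^Ng_i(\alpha)^2\Big)^{1/2}.$$

Let $g\ge0$ be a function on $[N]^V$. Apply the inequality to one $\pi_v$ with the other permutations fixed. This replaces $g$ by its root mean square over coordinate $v$. Doing so for every coordinate in turn gives

$$\mathbf E\prod_ig(z^i)\le\big(\mathbf E_\mu[g^2]\big)^{N/2}.$$

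Take $g=\sqrt{\nu/\mu}$, for which the right side is 1. On $\mathcal E$ all the values $g(z^i)$ are positive, so Jensen's inequality yields

$$1\ge\Pr[\mathcal E]\cdot\exp\Big(\mathbf E\Big[\sum_i\ln g(z^i)\ \Big|\ \mathcal E\Big]\Big)=\Pr[\mathcal E]\cdot\exp\Big(\frac N2\,\mathrm{KL}(\nu\|\mu)\Big).\qquad ∎$$

### Proof of Lemma 2.5

Consider a copy with labels $z$. The channel that its vertex $(v,z_v)$ names for an incident edge $e$ is a function $f_{v,e}(z)$ of the labels in $B_T(v)$. This function is the same for all copies and is defined for every $z\in[N]^V$. Let $S^0_v(z)=\{f_{v,e}(z):e\ni v\}$.

Let $\mathcal E$ be the event that the output is cheap, and suppose that $\Pr[\mathcal E]>e^{-\epsilon\lambda N}$. The distribution $\nu$ of Lemma 2.4 then satisfies $\mathrm{KL}(\nu\|\mu)\le2\epsilon\lambda$. Under $\nu$ we always have $f_{u,e}=f_{v,e}$ for $e=uv$. Averaging the loads over the $N$ copies, and using $h\le dL=Ns$, gives

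$$\sum_v\Pr_\nu[c\in S_v^0]\le\frac{2h}N\le2s\ \text{ for every } c,\qquad\quad\sum_v\mathbf E_\nu|S_v^0|\le\frac{\epsilon h}a. \tag{7}$$

We will transfer these facts to $\mu$ and contradict Lemma 2.3.

*The two distributions are close near most edges.* For $F\subseteq V$, write $\nu_F$ and $\mu_F$ for the marginals on $F$. Order $V$. Let $\kappa_x\ge0$ be $\ln N$ minus the entropy, under $\nu$, of $z_x$ given all earlier labels. The chain rule gives $\sum_x\kappa_x=\mathrm{KL}(\nu\|\mu)$. Since conditioning does not increase entropy, it also gives $\mathrm{KL}(\nu_F\|\mu_F)\le\sum_{x\in F}\kappa_x$.

For $e=uv$ let $F_e=B_T(u)\cup B_T(v)$. By (2), each $x$ lies in at most $dL/\lambda\le16h/\lambda$ of these sets. Therefore

$$\sum_e\mathrm{KL}(\nu_{F_e}\|\mu_{F_e})\le32\epsilon h .$$

Let $\delta_e$ be the total variation distance between $\nu_{F_e}$ and $\mu_{F_e}$. By Pinsker's inequality and concavity of the square root,

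$$\frac1h\sum_e\delta_e\le\sqrt{16\epsilon}<\frac1{12}. \tag{8}$$

*The sets $S_v$.* Call $v$ *typical* for $z$ if the restriction of $z$ to $B_T(v)$ is at least half as likely under $\nu$ as under $\mu$. Put $S_v=S_v^0$ if $v$ is typical, and $S_v=\emptyset$ otherwise. Then $\Pr_\mu[c\in S_v]\le2\Pr_\nu[c\in S^0_v]$. By (7), condition (i) of Lemma 2.3 holds, and

$$\sum_v\mathbf E_\mu|S_v|\le\frac{2\epsilon h}a<\frac h{12000a}. \tag{9}$$

The event that $v$ is not typical is at most half as likely under $\nu$ as under $\mu$. Its probability under $\mu$ is therefore at most $2\delta_e$, for every edge $e$ at $v$.

*The channels $c_e$.* From now on all probabilities refer to $\mu$. For $e=uv$ we have $\Pr[f_{u,e}\ne f_{v,e}]\le\delta_e$, because this event is determined by the labels in $F_e$ and is impossible under $\nu$.

Let $c_e$ be a most likely value of $f_{u,e}$ given the labels in $I_e$. Given those labels, $f_{u,e}$ and $f_{v,e}$ are independent, by the definition of $I_e$. Their conditional probability of being equal is thus at most the conditional probability that $f_{u,e}=c_e$. It follows that $\Pr[f_{u,e}\ne c_e]\le\delta_e$.

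The edge $e$ is served whenever both ends are typical and $c_e=f_{u,e}=f_{v,e}$. This has probability at least $1-6\delta_e$. By (8), condition (ii) of Lemma 2.3 holds. The conclusion of that lemma contradicts (9). ∎

### Proof of Theorem 2.6

Set $\lambda=1$ in the strong model, and $\lambda=\lceil(R\ln(n^\gamma+1)+1)/\epsilon\rceil$ in the weak model. Let $d=\lfloor(n/(4\lambda))^{1/(T+2)}\rfloor$. If $\theta_0$ is large enough, then $d\ge2$ and $d=\Theta(\theta)$, with constants depending only on $\gamma$. Put $\rho_0=\epsilon d/(32a)$. Then $\rho_0=\Omega(\theta/\ln\theta)$, and $\rho_0=\Omega(\theta)$ when $T=\lambda=1$.

On $G_\pi$, a feasible EP solution has all loads at most $2k=2h$. If its cost is at most $\rho_0\cdot\mathrm{OPT}$, then its total load is at most $2\rho_0LN\le\epsilon Nh/a$, so it is cheap. A CHA solution of cost at most $\rho_0\cdot\mathrm{OPT}$ has $N$ channels, each of load at most $2\rho_0L\le\epsilon h/a$, so it is cheap too. All the graphs $G_\pi$ are isomorphic, so the optimal value reveals nothing about $\pi$.

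Fix the shared random bits and the private random bits of every topic. The algorithm becomes deterministic. In the strong model, Lemma 2.5 bounds the probability of a cheap output by $e^{-\epsilon N}$.

In the weak model, let $Q_j$ be the set of channels that refuse in attempt $j$. Each of them accounts for more than $k$ edges, held or applying, and no edge is counted for two channels. Hence $|Q_j|\le m/k=N$. The sequence $Q=(Q_1,\dots,Q_R)$ therefore takes at most $(n^\gamma+1)^{NR}$ values.

For each value $Q$, define a $T$-round algorithm $\mathcal A_Q$ without attempts. Each vertex follows the given algorithm, but regards an application in attempt $j$ as refused exactly when the channel lies in $Q_j$. For each port it outputs the channel that accepted it, or a default channel if none did. If the real run succeeds with sequence $Q$, then by induction over its steps $\mathcal A_Q$ produces the same solution. By Lemma 2.5 and the union bound, the real run succeeds with a cheap solution with probability at most

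$$(n^\gamma+1)^{NR}\,e^{-\epsilon\lambda N}\le e^{-N}.$$

These bounds hold over random $\pi$ for every choice of the random bits. By averaging, they hold over the random bits for some fixed $\pi$. Since $N=\Theta(\theta^2)$, the theorem follows. ∎

### Proof of Lemma 3.1

We may assume that $v$ is not isolated. Suppose that an edge at $v$ lies in $E_x$, and let $u$ be its owner (possibly $u=v$). Then

$$K_v(x)\ge K_u(x)-1=K_u-1\ge K_v-1 .$$

Equality $K_v(x)=K_v-1$ is impossible, since the values $K_v(\cdot)$ have distinct fractional parts. So $K_v(x)>K_v-1$.

Fix $x$ in the component of $v$ and condition on all $\ell_y$ with $y\ne x$. Let $K'=\max_{y\ne x}K_v(y)$. Let $j$ be the least nonnegative integer with

$$j-\mathrm{dist}(x,v)-x/(n+1)>K'-1 .$$

Then $x$ can contribute to $M_v$ only if $\ell_x\ge j$. If $j\ge r$, this has probability at most $p^r$. If $j<r$, it has probability $p^j$, while the event $\ell_x\ge j+1$ has probability $p^{j+1}$ and makes $x$ the center of $v$. Removing the conditioning, $x$ contributes with probability at most

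$$p^r+\frac1p\Pr[x\text{ is the center of }v].$$

Summing over $x$ proves the lemma. ∎

### Proof of Theorem 3.2

Since $K_v\ge K_v(v)>-1$, the center of $v$ is within distance $r$ of $v$. So Step 2 takes $r$ rounds. Step 3 takes one round, after which both ends of each edge know the set $E_x$ to which it belongs. In Step 4, the owners reach their centers in $r$ rounds, and the answers reach both ends in $r+1$ more. The total is $3r+2$. Different centers use different channels, so the solution is always feasible.

Fix an optimal solution, in which vertex $v$ lies on $o_v$ channels. Its restriction to $E_x$ is feasible for $E_x$, and costs at most the sum of $o_v$ over the vertices incident to $E_x$. Our cost is therefore at most $\sum_vo_vM_v$. With $p=n^{-1/(r+1)}$, Lemma 3.1 bounds its expectation by $2n^{1/(r+1)}\cdot\mathrm{OPT}$.

Each $E_x$ lies within one component. Under the promise it has at most $k$ edges, so putting all of it on channel $(x,1)$ is optimal. Step 4 then needs no communication. ∎

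### Proof of Corollary 3.3

For the upper bound, take $r+1=\lceil\ln n/\ln(\rho/4)\rceil$ in Theorem 3.2 and apply Markov's inequality. The same algorithm works in the weak model, with one attempt at the end.

For the lower bound, consider an algorithm of ratio $\rho$ with $T\ge1$ rounds. By Theorem 2.6, either $\theta<\theta_0$ or $c_0\theta/\ln\theta<\rho$. In both cases $\theta\le C\rho\ln\rho$ for a constant $C$. In the strong model, taking logarithms gives the stated inequality. In the weak model, $\ln n$ is replaced by $\ln(n/(R\ln n))=(1-o(1))\ln n$.

Since $\rho\le n^{1/4}$ and $n$ is large, this excludes $T=1$, and hence also $T=0$. So $2T\ge T+2=\Omega(\log n/\log\rho)$. ∎

### Proof of Lemma 4.1

A single channel is optimal when $m\le k$. Separate channels have ratio at most $2n^{1/3}$ when $k<n^{2/3}$. So assume that $m>k\ge n^{2/3}$. Then $q\le5\sqrt{m/k}$.

*Cost.* There are at most $n'+2m/b$ groups, and the edges of a group use at most $2q$ channels. The cost is thus at most $2q(n'+2m/b)$.

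If $m\le n\sqrt k$, then $q\le5\sqrt{n/\sqrt k}\le5n^{1/3}$, and $n'+2m/b\le3\,\mathrm{OPT}$ by (4). If $m>n\sqrt k$, the cost is at most $6qn\le30n\sqrt{m/k}$, and by (4) the ratio is at most $30n/\sqrt m$. In both cases the ratio is at most $30n^{1/3}$.

*Feasibility.* Let $t=\ln^2n$. A sum $Z$ of independent variables with values in $[0,\beta]$ satisfies $\mathbf E[e^{Z/\beta}]\le e^{2\mathbf E[Z]/\beta}$. Hence

$$\Pr[Z>2\mathbf E[Z]+\beta t]\le e^{-t}. \tag{10}$$

First reveal the rows. By (10), each of the following statements fails with probability at most $e^{-t}$.

- A given row receives at most $2m/q+bt$ edges.
- Among the edges that take their column from a given group, at most $2b/q+t$ lie in a given row. These edges have independent rows, because their other ends are distinct.

Fix rows for which all these statements hold, and reveal the columns. By (10) again, except with probability $e^{-t}$ a given channel receives at most

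$$\frac2q\Big(\frac{2m}q+bt\Big)+\Big(\frac{2b}q+t\Big)t=\frac{4m}{q^2}+\frac{4bt}q+t^2$$

edges. We have $4m/q^2\le k/4$. Also $b/q\le2\sqrt k$, because $m/(nq)\le\sqrt{mk}/n\le\sqrt k$. The bound is therefore at most $k/4+8t\sqrt k+t^2$, which is at most $k$ for large $n$. A union bound over polynomially many events completes the proof. ∎

### Proof of Lemma 4.3

The links form a simple bipartite graph of maximum degree at most $d$. By König's theorem it splits into $d$ matchings, some possibly empty. We extend these to perfect matchings one at a time, using only new edges.

When a matching is to be extended, each side has the same number $M'\ge M-k-1\ge4d$ of unmatched vertices. Every vertex has at most $2d$ edges so far. So each unmatched vertex may be joined to at least $M'/2$ unmatched vertices on the other side, and Hall's theorem provides the extension. The final graph is simple and $d$-regular. Attach the new edges to the unused ports. ∎

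### Proof of Lemma 4.4

On $\mathcal G$, the output of a vertex after one round is determined by its *view*, the set of its $d$ links. Fix a link $(u,i,v,j)$, and take any view of $u$ and any view of $v$ that both contain it. Their union consists of $2d-1\le k+1$ non-conflicting links. By Lemma 4.3 the two views occur together in $\mathcal G$, so they name the same channel for this link. As the two views can be varied independently, this channel depends only on the link.

Fix a channel $c$, and choose a maximal set of pairwise non-conflicting links with channel $c$. It has at most $k$ members, since otherwise Lemma 4.3 would give a graph on which $c$ is overloaded. Let $P$ be the set of its ports, so that $P$ has at most $k$ ports on each side. Let $J$ be the graph formed by its vertex pairs. By maximality, every link with channel $c$ uses a port of $P$ or joins a pair of $J$.

Direct each edge of $J$ toward an end of smaller degree in $J$, breaking ties arbitrarily. A vertex of in-degree $t$ has $t$ neighbors of degree at least $t$. Hence $t^2\le2k$, and so $t\le2d$.

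If a link with channel $c$ uses a port of $P$, choose one such port and charge the link to the opposite end. Otherwise charge it to the head of its pair in $J$. A given vertex is charged at most $k\cdot d=d^3$ links in the first way, and at most $2d\cdot d^2$ links in the second. ∎

### Proof of Theorem 4.5

*Upper bound.* If $k\le n$, give each edge its own channel, for a ratio of at most $2\sqrt n$. Otherwise, cut the names $1,\dots,n$ into consecutive blocks of size $\lfloor\sqrt k\rfloor$, the last possibly smaller. Use one channel for each pair of blocks, equal or distinct. No channel receives more than $k$ edges, and each vertex lies on $O(n/\sqrt k+1)=O(\sqrt n)$ channels. By (4), the ratio is $O(\sqrt n)$.

*Lower bound.* Let $d=\lfloor\sqrt{n/8}\rfloor$, and consider a failure-free algorithm. Since $\mathcal G$ is finite, with probability 1 its random bits define a deterministic algorithm that succeeds on all of $\mathcal G$. Fix such bits, and apply Lemma 4.4. Define the *class* of a link to be the pair consisting of its channel and the vertex to which it is charged. Each class has at most $3d^3$ links. The cost on any graph of $\mathcal G$ is at least the number of classes that occur in it.

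Take $M/d$ disjoint copies of $K_{d,d}$. Assign the names on each side, and number the ports at each vertex, uniformly and independently. This graph lies in $\mathcal G$ and has $\mathrm{OPT}=2M$.

Condition on a particular link at a vertex $v$ being present. Each other port of $v$ then leads to a uniformly random port of one of the other $M-1$ vertices on the opposite side. So any other particular link at $v$ is present with conditional probability at most $1/((M-1)d)\le1/(3d^3)$. Given that a link is present, the expected number of present links in its class, including itself, is therefore at most 2.

Let $Z$ be the sum, over all classes, of the square of the number of present links in the class. We have shown that $\mathbf E[Z]\le2m$, so $Z<6m$ with probability at least $2/3$. By Cauchy–Schwarz, at least $m^2/Z$ classes occur. With probability at least $2/3$, the cost thus exceeds

$$\frac m6=\frac d{12}\cdot\mathrm{OPT}.$$

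By averaging, the same holds over the random bits for some fixed instance. The ratio of the algorithm is therefore at least $d/12=\Omega(\sqrt n)$. ∎
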